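# A SHORT PROOF OF THE SUBCUBIC BOUND FOR MATRIX COMPLETION BY RANK-ONE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soma [*Fast deterministic algorithms for matrix completion problems*, SIAM Journal on Discrete Mathematics, 28 (2014), pp. 490–502] has shown that, over any field, the rank of $B_0+x_1B_1+\cdots+x_nB_n$ can be maximized deterministically in $O((m+n)^{2.77})$ time. Here the matrices have at most $m$ rows and $m$ columns, $B_1,\dots,B_n$ are rank-one matrices given as outer products, and field operations have unit cost. His proof passes through mixed matrices and weighted linear matroid intersection.

We give a direct proof whose only outside ingredient is square matrix multiplication with exponent $2.38$. The problem is recast as choosing one vector from each of $m+n$ pairs, and is solved by augmenting paths. The analysis rests on two short lemmas about a single chain of subspaces. The final state of the algorithm also yields Soma's min-max theorem.

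**Key words.** matrix completion, rank-one matrix, independent transversal, distance label, fast matrix multiplication

**AMS subject classifications.** 15A83, 68W40, 90C27

## 1. Introduction.

*Max-rank matrix completion* asks for values of the variables in a symbolic matrix at which its rank is as large as possible. Over a large field random values succeed with high probability, so the interest lies in deterministic methods that work over every field. This paper concerns the following case.

**Matrix completion by rank-one matrices:** The input is a matrix $B_0$ over a field $\mathbf F$, with at most $m$ rows and $m$ columns, and rank-one matrices $B_i=u_iv_i^\top$ $(i=1,\dots,n)$ of the same shape, given by their factors. The task is to find $x\in\mathbf F^n$ maximizing the rank of
$$A(x):=B_0+x_1B_1+\cdots+x_nB_n.$$

When $B_0=0$, the problem is linear matroid intersection, as Lovász [13] has observed. Geelen [6] and Harvey, Karger and Murota [10] have treated *mixed matrices*, where $B_0$ is arbitrary and every other $B_i$ has one nonzero entry. The general problem was first solved in deterministic polynomial time by Ivanyos, Karpinski and Saxena [12]. The main theorem of Soma [16, Theorem 3.2] gives the bound $O((m+n)^{2.77})$.

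Soma derives this bound from a chain of earlier results. He embeds $A(x)$ in a mixed matrix, whose rank is the size of a maximum independent matching by a theorem of Murota [14]. A maximum independent matching of least weight gives a completion [10], and it is found by the primal-dual scaling algorithm of Gabow and Xu [5].

### 1.1. Our Contribution.

We prove Soma's theorem, with the same bound and over every field, without any link of this chain (Theorem 3.4). The only result we quote is the matrix multiplication bound of Coppersmith and Winograd [2]. There are two simplifications.

First, we substitute values before searching. We border $A(x)$ so that each variable occupies a single column, and take as candidates for that column its values at $0$ and at $1$. A largest independent choice of candidates is then already an optimal completion. The weights in [10] serve to prevent cancellation when values are substituted afterwards. They are now unnecessary, and so are scaling, dual variables and the theory of mixed matrices.

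Second, we analyze the search through one chain of subspaces. Lemma 3.2 shows that no member of the chain shrinks under an augmentation. Lemma 3.3 is a dimension count along the chain. That one count proves that the output is optimal, that augmenting paths are short on average, and that few expensive searches are needed.

We also recover the min-max theorem [16, Theorem 3.4]. The results of [16] on simultaneous completion, network coding and skew-symmetric matrices are not treated here.

### 1.2. Related Works.

The closest work is that of Hamada [9], who has recently removed the dual variables from the *unweighted* algorithm of Gabow and Xu. We use the same schedule of delayed updates, with separate treatment of short and long paths, as the simplest version of his algorithm [9, Section 3.3]. That schedule goes back to [5]. Hamada's analysis handles two matroids, quotes the matroid intersection theorem and Cunningham's bound on path lengths [3], proves the monotonicity of two distance functions, and organizes the search into layered phases. Our proof has one basis and one labeling, builds no layered graphs, and replaces both quoted results by Lemma 3.3.

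Several other ideas are borrowed. Independent choices from a family of sets originate with Rado [15]. Gurjar and Thierauf [8] have used unweighted linear matroid intersection to test whether $A(x)$ is singular as a symbolic matrix. Distance labels are due to Goldberg and Tarjan [7], and Frank and Miklós [4] have applied them to matroids. Our two-stage search follows the unit-capacity flow algorithm of Ahuja and Orlin [1]. Lemma 3.3 is a linear algebraic form of the path length bounds of Hopcroft and Karp [11] and Cunningham [3], and iterated subspaces also certify maximum rank in [12].

## 2. Preliminaries.

In this section, we fix the model of computation and explain how to maintain coordinates with respect to a changing basis.

### 2.1. Fast Matrix Multiplication.

The field $\mathbf F$ is arbitrary. An arithmetic operation or zero test in $\mathbf F$ takes unit time, as does an operation on indices. As in [16, Section 3.1], we start from the factors $u_i$ and $v_i$. Written out in full, the matrices $B_i$ could have $nm^2$ entries, too many to read within the time bound.

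**Theorem 2.1** (Coppersmith and Winograd [2]). *Over any field, two $t\times t$ matrices can be multiplied deterministically in $O(t^{2.38})$ time.*

### 2.2. Delayed Exchanges.

Let $P$ be a basis of $\mathbf F^N$, regarded also as a matrix. A vector $p$ of $P$ *occurs* in a vector $q$ if it has a nonzero coefficient in the expansion of $q$. In that case, replacing $p$ by $q$ gives another basis, and we call this an *exchange*. For a fixed $N\times 2N$ matrix $W$, the *tableau* $T:=P^{-1}W$ lists the expansions of the columns of $W$. The next lemma is a standard device; compare [9, Lemma 3.1].

**Lemma 2.2.** *Let $1\le t\le N$, and let $P$ initially be the standard basis. Any online sequence of $a$ exchanges that bring in columns of $W$, $b$ readings of a column of $T$, and $c$ readings of all of $T$ can be carried out in time*
$$O\bigl(N^2+(a+b)Nt+(a/t+c)N^2t^{0.38}\bigr).$$

*Proof.* Suppose that the $j$th basis vector is replaced by a vector with coordinates $y$, which is a column of $T$. Then $T$ becomes
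$$T-y_j^{-1}(y-e_j)(e_j^\top T),$$
where $e_j$ is the $j$th unit vector. This rank-one correction is determined by one row and one column of $T$. Store $T$ as an explicit matrix together with at most $t$ pending corrections in factored form. A row or a column can then be read in $O(Nt)$ time, and so an exchange can be recorded in $O(Nt)$ time.

When $t$ corrections are pending, or when all of $T$ is requested, add the pending corrections to the explicit matrix. This happens at most $a/t+c$ times. Their sum is the product of an $N\times t$ and a $t\times 2N$ matrix. Cut into $t\times t$ blocks, this product takes $O((N/t)^2t^{2.38})=O(N^2t^{0.38})$ time by Theorem 2.1. ∎

## 3. Matrix Completion by Rank-one Matrices.

In this section, we restate the problem as a choice of columns, describe the algorithm, and analyze it. The min-max theorem comes last.

### 3.1. Reduction to a Choice of Columns.

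After padding with zeros, we may assume that $A(x)$ is $m\times m$. Put $N:=m+n$, $U:=[u_1\cdots u_n]$ and $V:=[v_1\cdots v_n]$, and define the $N\times N$ matrix
$$M(x):=\begin{bmatrix} I_n & -V^\top\\ U\operatorname{diag}(x) & B_0\end{bmatrix}.$$

**Lemma 3.1.** *For every $x\in\mathbf F^n$, we have $\operatorname{rank}M(x)=n+\operatorname{rank}A(x)$.*

*Proof.* The Schur complement of $I_n$ is $B_0+U\operatorname{diag}(x)V^\top=A(x)$. ∎

It therefore suffices to attain $\rho:=\max_x\operatorname{rank}M(x)$. For each *index* $i\in\{1,\dots,N\}$, let $a_i$ and $b_i$ be the $i$th columns of $M(0,\dots,0)$ and $M(1,\dots,1)$, and put $E_i:=\{a_i,b_i\}$. The $i$th column of $M(x)$ is $(1-x_i)a_i+x_ib_i$ if $i\le n$, and is $a_i=b_i$ if $i>n$. In both cases it lies in the span of $E_i$.

The algorithm maintains a basis $P$ of $\mathbf F^N$ in which every vector has an *owner* in $\{0,1,\dots,N\}$. An index $i\geq 1$ either owns exactly one vector, which belongs to $E_i$, or owns none. We call it *matched* or *free* accordingly. The vectors owned by $0$ merely fill up the basis.

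Let $r$ be the number of matched indices, and call $d:=\rho-r$ the *deficiency*. Define $x^P\in\{0,1\}^n$ by setting $x^P_i=1$ exactly when $i$ owns $b_i$. The vectors owned by the matched indices are $r$ independent columns of $M(x^P)$. Hence $d\ge0$, and $x^P$ is optimal if $d=0$. The numbers $\rho$ and $d$ are used only in the analysis.

### 3.2. Labels and Augmenting Paths.

Let $G$ be the directed graph on $\{0,1,\dots,N\}$ that has an arc $i\to j$ if $i\geq1$ and a basis vector owned by $j$ occurs in a vector of $E_i$. A *labeling* is a function $h$ with $h(0)=0$ and $h(i)\in\{1,2,\dots\}\cup\{\infty\}$ for $i\ge1$. It is *valid* if $h(i)\le h(j)+1$ for every arc $i\to j$. An arc is *tight* if $h(i)=h(j)+1<\infty$. For example, the distance to vertex $0$ is a valid labeling, under which every shortest path to $0$ consists of tight arcs.

A labeling defines a chain of subspaces $\mathbf F^N=Z_0\supseteq Z_1\supseteq\cdots$ by
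$$Z_s:=\operatorname{span}\{p\in P:\text{the owner of }p\text{ has label at least }s\}.$$
A vector lies in $Z_s$ exactly when all basis vectors occurring in it have owners of label at least $s$. Thus $h$ is valid if and only if
$$E_i\subseteq Z_s\qquad\text{for every index } i \text{ and every integer } s \text{ with } 0\le s<h(i).\tag{3.1}$$

An *augmenting path* is a path $i_\ell\to\cdots\to i_1\to i_0=0$ of tight arcs that starts at a free index. Note that $h(i_k)=k$. For each $k=1,\dots,\ell$, choose $q_k\in E_{i_k}$ and a basis vector $p_k$ that is owned by $i_{k-1}$ and occurs in $q_k$. To *augment* along the path means the following: for $k=1,\dots,\ell$ in this order, replace $p_k$ by $q_k$ and make $i_k$ its owner.

Algorithm 1 finds the short augmenting paths by following tight arcs, raising a label at each dead end. It then finds the remaining paths by breadth-first search.

---

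**Algorithm 1** Maximizing the rank of $A(x)$

```
 1  t := ⌈N^0.38⌉.  Let P be the standard basis, all owned by 0.
 2  h(0) := 0, and h(i) := 1 for i = 1, ..., N.

    Stage 1
 3  while some free index has label at most t do
 4      Let Q be the path consisting of one free index of least label.
 5      while Q is nonempty and its last vertex i is not 0 do
 6          if there is a tight arc i → j then append j to Q
 7          else increase h(i) by one and delete i from Q.
 8      if Q is nonempty then augment along Q.

    Stage 2
 9  loop
10      Let h be the distance to vertex 0 in G.
11      if no free index has a finite label then return x^P.
12      Augment along a shortest path to 0 from a free index of least label.
```

---

The analysis rests on the following two lemmas.

**Lemma 3.2.** *If $h$ is valid, then an augmentation along a path of length $\ell$ consists of $\ell$ exchanges, decreases $d$ by one, and leaves $h$ valid.*

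*Proof.* By (3.1), the original expansion of $q_k$ uses only vectors whose owners have label at least $k-1$. The vectors $p_1,\dots,p_{k-1}$ removed before step $k$ have owners of smaller label. So this expansion is still in force at step $k$, and replacing $p_k$ by $q_k$ is an exchange.

This exchange removes a generator of $Z_s$ only if $s\le k-1$. The same expansion expresses the removed vector $p_k$ in terms of $q_k$ and remaining basis vectors, all with owners of label at least $k-1$. Hence no $Z_s$ shrinks, and (3.1) persists.

After the last step, each of $i_1,\dots,i_{\ell-1}$ has traded its vector for a new one, and $i_\ell$ has become matched. ∎

**Lemma 3.3.** *Let $h$ be valid and let $k\ge0$ be an integer. If every free index has label greater than $k$, then $kd\le N$.*

*Proof.* Let $1\le s\le k$. By (3.1), every column of $M(x)$ whose index has label greater than $s$ lies in $Z_s$, whatever $x$ is. Therefore
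$$\rho\le\dim Z_s+|\{i\geq1:h(i)\le s\}|=r+|\{i:h(i)=s\}|.$$
The equality holds because $\dim Z_s$ counts the matched indices of label at least $s$, and all indices of label at most $s$ are matched. So each of the labels $1,\dots,k$ is carried by at least $d$ of the $N$ indices. ∎

### 3.3. Correctness and Running Time.

The labeling is valid throughout. This is clear for lines 2 and 10, and Lemma 3.2 covers the augmentations. In line 7 no arc leaving $i$ is tight, so $h(i)\le h(j)$ for all arcs $i\to j$, and raising $h(i)$ preserves validity. The arcs remaining in $Q$ stay tight, so line 8 receives an augmenting path.

When the algorithm returns, every free index has label $\infty$. Lemma 3.3 with $k=N+1$ gives $d=0$, and so the output is optimal.

We now count the operations. There are at most $N$ augmentations.

*Stage 1 takes $O(Nt)$ steps.* Every vertex of $Q$ has label at most $t$, so line 7 is executed at most $t$ times for each index. A vertex put on $Q$ is either deleted in line 7 or lies on an augmenting path, which has at most $t+1$ vertices. Hence lines 4, 6 and 7 are executed $O(Nt)$ times in all.

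*Stage 2 takes $O(N/t)$ searches.* When Stage 1 ends, Lemma 3.3 with $k=t$ gives $d\le N/t$. Hence line 10 is executed at most $N/t+1$ times.

*There are $O(N\log N)$ exchanges.* In both stages, an augmenting path of length $\ell$ starts at a free index of least label, and that label is $\ell$. Lemma 3.3 with $k=\ell-1$ gives $\ell\le1+N/d$, where $d\ge1$ is the deficiency before the augmentation. The total length of the paths is therefore at most $\sum_{d=1}^N(1+N/d)=O(N\log N)$.

To implement the algorithm, we keep the tableau of $W:=[a_1\cdots a_N\ \ b_1\cdots b_N]$. A step of Stage 1 reads at most two columns, which show the arcs leaving one vertex, and does $O(N)$ further work. A search of Stage 2 reads the whole tableau and runs a breadth-first search backwards from $0$ in $O(N^2)$ time. In either stage, the nonzero entry that reveals an arc also identifies its vectors $p_k$ and $q_k$.

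Apply Lemma 2.2 with $a=O(N\log N)$, $b=O(Nt)$ and $c=O(N/t)$. Since $t=\lceil N^{0.38}\rceil$, the total time is
$$O\bigl(N^2t^2+N^3t^{-0.62}\log N\bigr)=O\bigl(N^{2.76}+N^{2.7644}\log N\bigr)=O(N^{2.77}).$$
This proves Soma's theorem.

**Theorem 3.4.** *Let $\mathbf F$ be any field, with operations of unit cost. Let $B_0$ be a matrix over $\mathbf F$ with at most $m$ rows and $m$ columns, and let $B_i=u_iv_i^\top$ $(i=1,\dots,n)$ be matrices of the same shape, given by their factors. Algorithm 1 finds, deterministically and in $O((m+n)^{2.77})$ time, a vector $x\in\{0,1\}^n$ that maximizes the rank of $B_0+x_1B_1+\cdots+x_nB_n$ over all of $\mathbf F^n$.*

**Remark 3.5.** The exponent can be lowered at the price of a longer proof. We have shown that a largest independent choice of at most one vector from each $E_i$ has size $\rho$ and gives an optimal $x$. Finding such a choice is an unweighted intersection problem for the column matroid of $W$ and a partition matroid. The fastest unweighted algorithms in [5] and [9] solve it in $O((m+n)^{2.62})$ time.

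### 3.4. A Min-Max Theorem.

The final labeling certifies optimality. For $J\subseteq\{1,\dots,n\}$, let $U_J$ consist of the columns $u_j$ with $j\in J$, and let $V_{\bar J}$ consist of the columns $v_j$ with $j\notin J$.

**Theorem 3.6** (Soma [16]). *Over any field, if $B_i=u_iv_i^\top$ for $i=1,\dots,n$, then*
$$\max_{x\in\mathbf F^n}\operatorname{rank}A(x)=\min_{J\subseteq\{1,\dots,n\}}\operatorname{rank}R_J,\qquad\text{where } R_J:=\begin{bmatrix}0&V_{\bar J}^\top\\ U_J&B_0\end{bmatrix}.$$

*Proof.* For a set $S$ of indices, let $L_S$ be the span of $\bigcup_{i\in S}E_i$, and put $f(S):=\dim L_S+N-|S|$. The columns of $M(x)$ indexed by $S$ lie in $L_S$, so $f(S)\ge\rho$.

Now let $S$ be the set of indices with label $\infty$ when Algorithm 1 returns. No arc leaves $S$, so $L_S$ is spanned by the basis vectors with owners in $S$. Every index outside $S$ is matched. Hence $f(S)=r=\rho$.

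Adding an index $i>n$ to a set does not increase $f$, because $E_i$ consists of one vector. Thus $\rho$ is the minimum of $f$ over the sets $S=J\cup\{n+1,\dots,N\}$ with $J\subseteq\{1,\dots,n\}$. For such a set, $L_S$ is generated by the vectors $\binom{e_j}{0}$ and $\binom{0}{u_j}$ for $j\in J$, together with the columns of $\binom{-V^\top}{B_0}$. Factoring out the vectors $\binom{e_j}{0}$ gives $\dim L_S=|J|+\operatorname{rank}R_J$. So $f(S)=n+\operatorname{rank}R_J$, and Lemma 3.1 finishes the proof. ∎
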